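\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{df}[theorem]{Definition}

\newcommand{\HB}{\mathcal{HB}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\QQ}{\mathcal{Q}}
\newcommand{\pre}{\mathit{pre}}
\newcommand{\post}{\mathit{post}}
\newcommand{\vars}{\mathit{vars}}
\newcommand{\pgets}{\mathrel{\texttt{:-}}}
\newcommand{\pr}[1]{\mathit{#1}}

\title{Limits of c-coveredness in proving completeness\\ of logic programs with the cut}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Drabent gave a sufficient condition, based on c-covered atoms, for a terminating program with the cut to produce all the required answers. A program that violates the condition may be equivalent to one that satisfies it. This paper studies when such rewriting is possible, and at what cost, for definite clause programs with the cut and without built-ins. The cost can be exponential. For a problem of unifying $n$ pairs of unordered pairs, a program with the cut gives at most one answer in linearly many steps, while every correct terminating program satisfying the condition gives at least $2^n$ answers to a query of size $O(n)$. This bound is attained. Over a finite alphabet, and for a decidable set of atomic queries, rewriting is always possible and needs one cut. It may be impossible if the set of queries is only recursively enumerable, or if the alphabet has infinitely many unary function symbols.
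\end{abstract}

\section{Introduction}

A cut in a Prolog program may discard answers that the program ought to give. Drabent \cite{Dra16} found a condition which excludes this for finite computations: each atom required by the specification should be \emph{c-covered} by a clause. Call a program \emph{verifiable} if its completeness can be established in this way. The condition is not necessary. For instance, it makes no use of the order in which the answers to a call are found. But a particular program being unverifiable says little, as a small change may repair it. This paper asks what is lost when the programmer may replace the program by \emph{any} other one that solves the same problem.

The condition builds on the declarative method of \cite{Dra14}, and on the call-success specifications of Bossi and Cocco \cite{BC89}, which are a substitution-closed form of the assertions of \cite{DM88}. Paper \cite{Dra14} also treats pruning in a more abstract way, and points out complete pruned trees to which its own condition does not apply. Such examples concern single programs. We know of no earlier lower bound that holds for all the programs accepted by either condition.

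The work closest to our technique is that of Andrews \cite{And03}. He relates the success or failure of a query to that of its ground instances, and restricts the cut by mode conditions so that these ``witness properties'' hold. We do not restrict the cut. We show instead that a completeness proof forces certain individual branches to survive instantiation of the query, whatever the rest of the program does. In other settings, Colson \cite{Col91} and Pippenger \cite{Pip97} proved that a programming discipline may permit solving a problem and yet exclude its efficient solutions. Our first result is of this kind.

The results concern definite clause programs with the cut, without built-ins, and with the occur-check. The cost of a computation is the number of nodes of the pruned LD-tree.
\begin{itemize}
\item \emph{Verifiability may cost an exponential factor} (Th.\,\ref{th:exp}). The problem is to unify $n$ pairs of unordered pairs, where the two sides of each share an element and terms are built from a fixed finite set of symbols. A short program does it in linearly many steps, with at most one answer. Every verifiable program for the problem has at least $2^n$ successful branches for a query of size $O(n)$. The naive cut-free program has exactly $2^n$. So on this query verifiable cuts cannot save a single redundant answer.
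\item \emph{Over a finite alphabet and for a decidable set of atomic queries, rewriting is always possible} (Th.\,\ref{th:rewrite}). One cut suffices. If the set is decidable in polynomial time and the original trees have polynomial size, then the new trees have size $2^{\mathrm{poly}}$.
\item \emph{Neither assumption can simply be dropped.} For some recursively enumerable set of queries, a complete terminating program has no verifiable equivalent (Th.\,\ref{th:re}). With infinitely many unary function symbols, the same happens to a non-recursive program of four clauses (Th.\,\ref{th:inf}).
\end{itemize}
The negative results allow the completeness proof to choose new specifications for each query and each required answer. Theorems \ref{th:exp} and \ref{th:re} also hold for a stronger method, in which specifications need only describe the pruned computations. Thus they remain valid if the method is supplied with a way of proving call-success correctness under ``red cuts''.

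Section \ref{sec:prel} recalls the semantics and the sufficient condition. Section \ref{sec:ver} describes the branches whose existence a completeness proof implies. Section \ref{sec:exp} contains the exponential lower bound, and Section \ref{sec:rew} the rewriting. Section \ref{sec:ex} presents the two examples for which no rewriting exists. The main technical theorem of Section \ref{sec:ver} is proved in the Appendix.

\section{Preliminaries}\label{sec:prel}

We use the terminology of \cite{Apt97,Dra16}. A \emph{program} is a finite sequence of definite clauses whose bodies may contain the cut~$!$. Logically the cut is true. The least Herbrand model of $P$ is $\M_P$, and $\HB$ is the Herbrand base. Predicate $\pr{fail}$ has no clauses.

The alphabet of function symbols is fixed in advance and may be finite or infinite. It contains $0$, a unary $s$, and the list constructors. New predicate symbols are always available. The numeral $s^k(0)$ is written $\bar k$. The \emph{size} $|E|$ of an expression is the number of occurrences of symbols and variables in it. Mgu's are idempotent and relevant, and clauses are standardized apart.

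\paragraph{Derivations.}
In an LD-derivation a selected cut is just deleted; we say that it is \emph{executed}. The \emph{trace} of a derivation lists the clauses applied, with $!$ for each executed cut. A trace determines the derivation from a given query up to renaming. If the derivation exists, we speak of a \emph{trace for} the query. Let a derivation lead from $Q$ to $N$, and let $\gamma$ be the composition of its mgu's. Then $Q\gamma$ is the \emph{current instance} of $Q$, and $Q\gamma\gets N$ is the \emph{resultant}. For empty $N$, the current instance is the \emph{answer}. A \emph{ground derivation} uses ground queries and ground instances of clauses. We need two standard facts.
\begin{description}
\item[(L)] Let a ground derivation with trace $\tau$ lead from an instance $W$ of $Q$ to $W'$. Then $\tau$ is a trace for $Q$, and if $Q\gamma\gets N$ is its resultant, then $W$ is an instance of $Q\gamma$ and $W'$ is an instance of $N$. Conversely, each ground instance of the answer of a successful derivation has a successful ground derivation with the same trace.
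\item[(R)] Let $\tau$ be a trace for $Q$ with resultant $Q\gamma\gets N$, and let $Q'$ be an instance of $Q$, renamed apart. Then $\tau$ is a trace for $Q'$ iff $Q'$ and $Q\gamma$ have an mgu $\mu$. In this case the resultant for $Q'$ is a variant of $(Q\gamma\gets N)\mu$.
\end{description}
For (L) see \cite[Th.\,5.37]{Doe94} and the Appendix of \cite{Dra16}. Fact (R) holds because both constructions solve the same equations, in different orders.

\paragraph{Pruning.}
Prolog searches the LD-tree depth-first, from left to right. Suppose it visits a node in which a cut is selected. Consider the path to this node from the node to which the clause containing that cut was applied (from the root, for a cut of the initial query). Everything that branches off to the right of this path is \emph{pruned}, and is never visited. The visited nodes form the \emph{pruned tree} of the query \cite[Def.\,3.6]{Dra16}. If this tree is finite, then a node of the LD-tree is missing from it exactly when it is pruned by a cut executed in it.

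\paragraph{The sufficient condition.}
Let $S\subseteq\HB$. A clause \emph{covers} a ground atom $A$ w.r.t.\ $S$ if it has a ground instance with head $A$ and all body atoms in $S\cup\{!\}$. Let $\pre,\post$ be sets of atoms closed under substitution. A program is \emph{c-s-correct} w.r.t.\ $\pre,\post$ if, in each LD-derivation that starts from an atom of $\pre$, the selected atoms are in $\pre\cup\{!\}$ and the answers computed for them are in $\post\cup\{!\}$. Then, by closure under substitution, the atoms of an answer computed for a conjunction are in $\post\cup\{!\}$ too.

\begin{df}[{\cite[Def.\,5.2]{Dra16}}]\label{def:cc}
A ground atom $A$ is \textbf{c-covered} by a clause $C$ of $P$, w.r.t.\ $S,\pre,\post$, when the following hold.
\begin{enumerate}
\item $C$ covers $A$ w.r.t.\ $S$.
\item Let a clause $H'\gets\vec A_0,!,\vec A_1$, with cut-free $\vec A_0$, precede $C$ in its procedure, and let $A$ be an instance of $H''\in\pre$. Then $H'\gets\vec A_0$ covers no ground instance of $H''$ w.r.t.\ $\post\cap\HB$.
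\item Let $C=H\gets\vec B_0,!,\vec B_1$, let $A$ be an instance of $H\rho\in\pre$, and let $\vec B_0\rho\eta\subseteq\post\cup\{!\}$ be ground. Then $(H\gets\vec B_1)\rho\eta$ covers $A$ w.r.t.\ $S$. Here $\rho$ is idempotent, $\mathit{dom}(\rho)\subseteq\vars(H)$, $\mathit{rng}(\rho)\cap\vars(C)\subseteq\vars(H)$, and $\mathit{dom}(\eta)=\vars(\vec B_0\rho)$.
\end{enumerate}
\end{df}

Condition 3 applies to each occurrence of the cut in $C$.\footnote{A comment in \cite{Dra16} says that the last occurrence is enough. It is not. Take the clause $p\pgets q(X),!,r(X),!$ and the facts $q(0)$, $q(\bar1)$, $r(\bar1)$, in this order. Let $S=\{p,q(\bar1),r(\bar1)\}$, and let $\pre$ and $\post$ contain all atoms. The conditions hold if only the last cut is checked, but $p$ fails.}

\begin{theorem}[{\cite[Th.\,5.4]{Dra16}}, for atomic queries]\label{th:dra}
Let $P$ be c-s-correct w.r.t.\ $\pre,\post$, let $S\subseteq\post$, and let each atom of $S$ be c-covered by a clause of $P$. If $Q\in\pre$ has a finite pruned tree, then each instance of $Q$ that is in $S$ is an instance of an answer of this tree.
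\end{theorem}

\section{Verifiable programs}\label{sec:ver}

To compare different programs we first fix what they have to do.

\begin{df}
A \textbf{task} is a pair $(\QQ,R)$, where $\QQ$ is a set of atoms closed under renaming, $R$ is a set of ground atoms, and all these atoms have the same predicate symbol. A program \textbf{solves} the task if, for each $Q\in\QQ$, the pruned tree of $Q$ is finite, and the ground instances of its answers are exactly the instances of $Q$ that belong to $R$.
\end{df}

Only the answers of pruned trees count here. So a program may rely on its cuts to avoid wrong answers.

\begin{df}
A \textbf{certificate} for $P$ is a triple $(S,\pre,\post)$ satisfying the assumptions in the first sentence of Th.\,\ref{th:dra}. For a \textbf{weak certificate} we drop the assumption $S\subseteq\post$, and demand c-s-correctness only for those derivations that lie in pruned trees.

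A program is \textbf{(weakly) verifiable} for a task $(\QQ,R)$ if, for each $Q\in\QQ$ and each instance $A\in R$ of $Q$, it has a (weak) certificate with $Q\in\pre$ and $A\in S$.
\end{df}

This is a generous notion. The certificate may depend on $Q$ and $A$, its sets need not be computable, and termination and correctness may be proved by any means. Every certificate is a weak certificate.

We now cut derivations into pieces that end in cut-free queries.

\begin{df}[stride]
The \textbf{guard} $\vec G$ of a clause $C$ is its body up to and including the last cut; it is empty if $C$ has no cut. Let $C$ be applied, with mgu $\theta$, to a cut-free query $N$. We call $\vec G\theta$ the \textbf{guard call}. Assume that the pruned tree of the query $\vec G\theta$ has a successful branch, and let $\tau$ be the trace of the first one. The derivation from $N$ with trace $C,\tau$ is the \textbf{stride} from $N$ with $C$.

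Clause $C$ is \textbf{blocked} at a node $N$ of a pruned tree if some path of this tree applies to $N$ a clause preceding $C$, and later executes a cut introduced by that step.
\end{df}

The trace of a stride depends only on $C$ and on the guard call, up to renaming. For a cut-free clause the stride is a single step.

\begin{theorem}[certified branch]\label{th:branch}
Let $(S,\pre,\post)$ be a weak certificate for $P$. Let $Q\in\pre$ have a finite pruned tree, and let $A\in S$ be an instance of $Q$. Then the tree has a successful branch such that $A$ is an instance of its answer, and the branch is a sequence of strides, each with the following properties.
\begin{enumerate}
\item[(a)] Its first selected atom is in $\pre$, and has an instance that is c-covered by the clause of the stride.
\item[(b)] Each variable shared by the guard call and the current instance of $Q$ (just after the clause is applied) is bound to a ground term by the end of the stride.
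\end{enumerate}
\end{theorem}

The proof is given in the Appendix. Property (b) is the important one. A guard may use any non-logical device, such as testing whether an argument is a variable. But on this branch it cannot look at a variable of the query without fixing its whole value. So when the answer grounds nothing, the guards do not see the variables of the query, and they behave in the same way for all its instances.

\begin{theorem}[persistence]\label{th:pers}
Let $\tau$ be the trace of the branch from Th.\,\ref{th:branch}, and $Q\gamma$ its answer. Assume that $X\gamma$ contains no constant, for each $X\in\vars(Q)$. Let $Q'$ be an instance of $Q$ with a finite pruned tree. If a prefix of $\tau$ is a trace for $Q'$, then the corresponding derivation lies in the pruned tree of $Q'$.
\end{theorem}

\begin{proof}
By the assumption, no variable of a current instance of $Q$ ever becomes ground. So by (b) no guard call on the branch shares a variable with the current instance.

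We use induction on the strides. Let a stride with clause $C$ begin at a node $N$, reached by trace $\tau_0$. Assume that $\tau_0$ leads from $Q'$ to a node $N'$ of its pruned tree, and that $C$ is applicable to $N'$. By (R), the atom selected in $N'$ is an instance of that selected in $N$. Also $Q'\in\pre$. So by (a) and Lemma \ref{lem:local}(i) of the Appendix, $C$ is not blocked at $N'$. Apply (R) to the trace $\tau_0,C$. The mgu $\mu$ acts only on variables of $Q'$ and of the current instance of $Q$, so it does not change the guard call. Hence the stride from $N'$ with $C$ exists, and has the same trace as that from $N$. By Lemma \ref{lem:stride} it lies in the pruned tree of $Q'$.
\end{proof}

\section{An exponential lower bound}\label{sec:exp}

Fix a finite set $\Sigma$ of function symbols containing $0$, $s$ and the list constructors. A \emph{$\Sigma$-term} is built from $\Sigma$ and variables.

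\paragraph{Testing identity.}
It is folklore that the cut can simulate meta-logical tests. We use the following clauses, in which $\vec X,\vec Y$ consist of distinct variables.
\[
\begin{array}{ll}
\pr{same}(X,Y)\pgets \pr{differ}(X,Y),\,!,\,\pr{fail}.\\
\pr{same}(X,Y).\\
\pr{differ}(f(\vec X),g(\vec Y))\pgets{!}. & \text{for all distinct } f,g\in\Sigma\\
\pr{differ}(0,0)\pgets{!},\,\pr{fail}.\\
\pr{differ}(f(\vec X),f(\vec Y))\pgets\pr{differ}(X_i,Y_i). & \text{for all } f\in\Sigma \text{ and argument positions } i
\end{array}
\]
Let $u,v$ be $\Sigma$-terms. A clause of the first group for $\pr{differ}$ applies to $\pr{differ}(u,v)$, unless $u,v$ are the same variable or have the same principal symbol. If they are the same variable, or both $0$, the next clause causes failure. Otherwise the last group compares the arguments, and its heads bind no variable of $u,v$. So $\pr{differ}(u,v)$ succeeds iff $u$ and $v$ are not identical. Hence $\pr{same}(u,v)$ succeeds, once and without binding anything, iff they are identical. Its pruned tree has $O(|u|)$ nodes. Logically, $\pr{same}$ is always true.

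\paragraph{The task.}
A \emph{block} is a list $[a,b,c,d]$ of four terms. It stands for the equation $\{a,b\}=\{c,d\}$ between unordered pairs. Let $R_{eq}$ consist of the ground atoms $eq(l)$, where $l$ is a list of blocks whose equations are true. Let $\QQ_{eq}$ consist of the atoms $eq(l)$, where $l$ is a list of blocks $[a,b,c,d]$ of $\Sigma$-terms, in each of which $a$ is identical to $c$ or to $d$. When $\Sigma$ is the whole alphabet, $\QQ_{eq}$ is closed under substitution.

Program PAIRS consists of the clauses above, the fact $X=X$, and
\[
\begin{array}{l}
eq([\,]).\\
eq([\,[A,B,C,D]\,|\,L\,])\pgets \pr{same}(A,C),\,!,\,eq(L),\,A=C,\,B=D.\\
eq([\,[A,B,C,D]\,|\,L\,])\pgets eq(L),\,A=D,\,B=C.
\end{array}
\]
Let $U_n\in\QQ_{eq}$ be the atom $eq(l)$ in which $l$ consists of $n$ copies of the block $[X,X,X,X]$.

\begin{theorem}\label{th:exp}
\leavevmode
\begin{enumerate}
\item PAIRS solves $(\QQ_{eq},R_{eq})$. For each $Q\in\QQ_{eq}$ its pruned tree has $O(|Q|)$ nodes and at most one successful branch. The $eq$-atoms of its least Herbrand model are those of $R_{eq}$.
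\item If a program solves $(\QQ_{eq},R_{eq})$ and is weakly verifiable for this task, then, for each $n$, its pruned tree of $U_n$ has at least $2^n$ successful branches.
\item Some verifiable cut-free program solves the task and has exactly $2^n$ successful branches for $U_n$.
\end{enumerate}
\end{theorem}

\begin{proof}
1. All the identity tests are made before any equation is solved. So they are made on subterms of $Q$, and take $O(|Q|)$ nodes in total. They choose one clause for each block. If $a$ and $c$ are identical, then $\{a,b\}=\{c,d\}$ is equivalent to $b=d$. Otherwise $a$ and $d$ are identical, and it is equivalent to $b=c$. Thus the equations solved by the program are equivalent to those of the blocks. The last claim holds since $\pr{same}$ is logically true.

2. Let $P$ be such a program. For $w\in\{0,1\}^n$, let $Q_w\in\QQ_{eq}$ have $n$ blocks, the $i$-th being
\[
[X_i,Y_i,X_i,Z_i]\ \text{ if } w_i=0, \qquad\qquad [X_i,Y_i,Z_i,X_i]\ \text{ if } w_i=1 .
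\]
Then $U_n$ is an instance of each $Q_w$. The $2^n$ pruned trees of the $Q_w$ are finite, so we can choose a number $M$ greater than the sizes of all their answers. Let $A_w\in R_{eq}$ be obtained from $Q_w$ by replacing $X_i$ with the numeral for $(2i-1)M$, and both $Y_i$ and $Z_i$ with the numeral for $2iM$. Let $\tau_w$ be the trace of the branch that Th.\,\ref{th:branch} gives for $Q_w$ and $A_w$, and let $B_w$ be its answer.

\emph{Each $\tau_w$ survives in the tree of $U_n$.} Atom $A_w$ is an instance of $B_w$, and $|B_w|<M$. So each entry of each block of $B_w$ has the form $s^k(V)$, with a variable $V$ and $k<M$. In particular, the assumption of Th.\,\ref{th:pers} holds. If entries $s^k(V)$ and $s^{k'}(V)$ contain the same variable, then their values in $A_w$ differ by $k-k'$. These values are multiples of $M$, so $k=k'$. We can therefore instantiate $B_w$ so that all the entries become $\bar M$. Thus $B_w$ is unifiable with $U_n$, and by (R) $\tau_w$ is a trace for $U_n$. By Th.\,\ref{th:pers} it is the trace of a successful branch of the pruned tree of $U_n$.

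\emph{The traces are distinct.} Assume that $\tau_w=\tau_{w'}$ and $w_i\neq w'_i$. Consider the query $eq(l)$ with $n$ blocks and $4n$ distinct variables as entries. Let $G$ be its answer for the trace $\tau_w$, in the unpruned LD-tree. By (R), $B_w$ is a most general common instance of $G$ and $Q_w$, and similarly for $w'$. So the entries of $G$ also have the form $s^k(V)$ with $k<M$. As above, two entries of $G$ that share a variable have equal values in $A_w$, and also in $A_{w'}$.

Look at the second entry of block $i$. In each of $A_w,A_{w'}$ exactly one other entry has the same value. It is the third entry of the block in one of these atoms, and the fourth in the other. Hence the variable of the second entry occurs only once in $G$. Increase this entry of $A_w$ by one. The resulting atom is still an instance of $G$, and of $Q_w$, so it is an instance of $B_w$. But it is not in $R_{eq}$. This contradicts the assumption that $P$ solves the task.

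3. Take the program
\[
eq([\,]).\qquad eq([\,[A,B,A,B]\,|\,L\,])\pgets eq(L).\qquad eq([\,[A,B,B,A]\,|\,L\,])\pgets eq(L).
\]
It has a certificate in which $S=R_{eq}$, and $\pre,\post$ contain all atoms.
\end{proof}

Note that the single answer $U_n$ would be enough for the query $U_n$. No query of the task needs more than one answer, and the cuts of PAIRS lose no answer of its logical reading for these queries. So the $2^n$ branches are due to verifiability alone.

\section{Rewriting into verifiable programs}\label{sec:rew}

This section shows that, under two assumptions, only efficiency is at stake.

\begin{theorem}\label{th:rewrite}
Let the alphabet of function symbols be finite, let $\QQ$ be decidable, and let $P$ solve the task $(\QQ,R)$. Then the task is solved by a verifiable program $P'$ with a single occurrence of the cut. One certificate serves for all the queries and answers.

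If $\QQ$ is decidable in polynomial time and the pruned trees of $P$ have size $|Q|^{O(1)}$ for $Q\in\QQ$, then those of $P'$ have size $2^{|Q|^{O(1)}}$.
\end{theorem}

By Th.\,\ref{th:exp}, the last bound cannot be improved to $2^{o(|Q|)}$. The construction needs a lemma that combines two known techniques, the simulation of Turing machines \cite{Tar77} and ground representation of terms \cite{HG98}.

\begin{lemma}\label{lem:table}
Let $F_0,F_1,\ldots$ be finite sets of terms over a finite alphabet, where $F_k$ is computable from $k$ in time $t(k)\geq k+2$. There is a cut-free program with a predicate $r$ such that $r(\bar k,v)$ is in its least Herbrand model iff $v$ is a ground instance of a member of $F_k$. For any term $u$, the LD-tree of $r(\bar k,u)$ has $t(k)^{O(1)}$ nodes.
\end{lemma}

\begin{proof}
Number the function symbols $f_1,f_2,\ldots$, and the variables of each term $0,1,\ldots$. Encode the $i$-th variable as $[0,\bar\imath]$, and $f_j(t_1,\ldots,t_m)$ as $[\bar\jmath,c_1,\ldots,c_m]$, where $c_i$ encodes $t_i$. A deterministic machine is simulated by clauses of which at most one applies to each ground configuration. In this way we obtain a procedure $\pr{codes}(\bar k,L)$ that binds $L$ to the list of codes of $F_k$, along a single branch of length $t(k)^{O(1)}$. Add the usual $\pr{member}$, and
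\[
\begin{array}{l}
r(K,X)\pgets \pr{codes}(K,L),\,\pr{member}(C,L),\,\pr{dec}(C,E,X).\\
\pr{dec}([0,I],E,T)\pgets \pr{nth}(I,E,T).\\
\pr{dec}([\bar\jmath,C_1,\ldots,C_m],E,f_j(T_1,\ldots,T_m))\pgets\pr{dec}(C_1,E,T_1),\ldots,\pr{dec}(C_m,E,T_m).\\
\pr{nth}(0,[T|E],T).\qquad \pr{nth}(s(I),[T'|E],T)\pgets\pr{nth}(I,E,T).
\end{array}
\]
For a code $c$, atom $\pr{dec}(c,e,v)$ holds iff $v$ is the encoded term with its variables replaced by the corresponding elements of $e$. The LD-tree for $\pr{dec}(c,E,u)$ has one branch, of length $O(|c|)$, whatever $u$ is.
\end{proof}

\begin{proof}[Proof of Th.\,\ref{th:rewrite}]
We write the predicate $p$ of the task as unary; several arguments can be put into a list. Let $F_k$ consist of the terms $v$ such that $p(v)$ is an answer of the pruned tree, for $P$, of some $p(u)\in\QQ$ with $|u|\leq k$. Up to renaming, $F_k$ is finite and computable. Apply Lemma \ref{lem:table} to obtain a predicate $\pr{ans}$ for these sets, and a predicate $\pr{small}$ for the sets of ground terms of size at most $k$. Let $P_0$ be the union of the two programs, with their predicates renamed apart. Program $P'$ is $P_0$ together with
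\[
\begin{array}{l}
p(X)\pgets\pr{try}(0,X).\\
\pr{try}(K,X)\pgets\pr{ans}(K,X).\\
\pr{try}(K,X)\pgets\pr{small}(K,X),\,!,\,\pr{fail}.\\
\pr{try}(K,X)\pgets\pr{try}(s(K),X).
\end{array}
\]
Each $p$-atom of $\M_{P'}$ is an instance of an answer that $P$ gives to a query from $\QQ$, so it is in $R$. For a query $p(u)$, the call $\pr{small}(\bar k,u)$ succeeds when $k=|u|$, as replacing variables by $0$ preserves size. So the cut is executed for some $k\leq|u|$, and the pruned tree is finite.

It remains to give a certificate; completeness then follows by Th.\,\ref{th:dra}. Let $R_0$ be the set of those atoms of $R$ that are instances of queries from $\QQ$. For $p(v)\in R_0$, let $k(v)$ be the least $k$ such that $v$ is an instance of a member of $F_k$. It exists because $P$ solves the task. Put
\[
S=\M_{P_0}\cup R_0\cup\{\,\pr{try}(\bar\jmath,v)\mid p(v)\in R_0,\ j\leq k(v)\,\},
\qquad \post=\{\,B\mid P'\models B\,\}.
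\]
Let $\pre$ consist of the instances of $p(u)$ and $\pr{try}(\bar\jmath,u)$, for $p(u)\in\QQ$ and $j\geq0$, and of all the atoms with other predicate symbols. Then $S\subseteq\post$. The program is c-s-correct, by inspection of the calls and by soundness of resolution.

The atoms of $\M_{P_0}$ and $R_0$ are covered by clauses of cut-free procedures, so they are c-covered. Atom $\pr{try}(\bar\jmath,v)$ with $j=k(v)$ is c-covered by the first clause for $\pr{try}$. For $j<k(v)$ it is covered by the last clause, and we have to check condition 2. Let it be an instance of $\pr{try}(\bar\jmath,u')\in\pre$, where $u'$ is an instance of $u$ and $p(u)\in\QQ$. Assume that $\pr{small}(\bar\jmath,u'')\in\post$ for a ground instance $u''$ of $u'$. Then $|u|\leq|u''|\leq j$. As $p(v)\in R$ is an instance of $p(u)$, the term $v$ is an instance of a member of $F_j$. So $k(v)\leq j$, a contradiction.

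For the size bound, there are $2^{O(k\log k)}$ terms of size at most $k$, up to renaming. A derivation of length $\ell$ from such a query solves equations of total size $O(k+\ell)$, so its terms have size $2^{O(k+\ell)}$. Under the additional assumptions both families of sets are thus computable in time $2^{k^{O(1)}}$. Lemma \ref{lem:table} now bounds each of the at most $|u|+1$ rounds of $\pr{try}$.
\end{proof}

\section{Examples without verifiable equivalents}\label{sec:ex}

We present two tasks that can be solved, but not by a verifiable program. Each violates one assumption of Th.\,\ref{th:rewrite}.

\paragraph{A recursively enumerable set of queries.}
Here the alphabet is arbitrary. Let $\pr{steps}(\bar e,T)$ be a cut-free simulation of the $e$-th Turing machine on empty input. Its LD-tree has a single branch. If the machine halts after $t$ steps (counted so that $t\geq1$), the branch succeeds with $T=\bar t$. Otherwise it is infinite. Program HALT consists of this simulation, the clauses for $\pr{same}$ and $\pr{differ}$, and
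\[
\begin{array}{l}
h(E,X,Y)\pgets\pr{same}(X,Y),\,!,\,\pr{fail}.\\
h(E,X,Y)\pgets\pr{steps}(E,T),\,\pr{add}(T,X,Y).\\
\pr{add}(0,X,X).\qquad \pr{add}(s(T),X,s(Y))\pgets\pr{add}(T,X,Y).
\end{array}
\]
Let $R_h$ be the set of $h$-atoms of $\M_{\rm HALT}$. So $h(\bar e,u,v)\in R_h$ iff machine $e$ halts, after $t$ steps say, and $v=s^t(u)$. Let $\QQ_h$ consist of the atoms $h(\bar e,u,v)$ such that $u,v$ are $\Sigma$-terms, and either they are identical or machine $e$ halts. This set is recursively enumerable.

\begin{theorem}\label{th:re}
HALT solves $(\QQ_h,R_h)$. No program that solves this task is weakly verifiable for it.
\end{theorem}

\begin{proof}
If $u,v$ are identical, then HALT fails finitely, and the query has no instance in $R_h$. For the other queries of $\QQ_h$ it runs the second clause, which involves no cut and terminates.

Assume that a weakly verifiable $P$ solves the task. For every $e$, the pruned tree of $Q'=h(\bar e,X,X)$ is finite, so its size $n(e)$ is a computable function of $e$. Let $m(e)$ be the greatest size of a current instance of $Q=h(\bar e,X,Y)$ in an LD-derivation of length at most $n(e)$. This function is computable too. We show that if machine $e$ halts after $t$ steps then $t\leq m(e)$. This would decide the halting problem.

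Let the machine halt, so $Q\in\QQ_h$. Take $M$ greater than the sizes of the answers of the pruned tree of $Q$. Apply Th.\,\ref{th:branch} to $Q$ and $A=h(\bar e,\bar M,s^t(\bar M))$, obtaining a trace $\tau$. Each current instance along $\tau$ has the form
\[
h(\bar e,s^a(U),s^b(V)),\qquad\text{with variables } U,V,
\]
and has $A$ as an instance. If $U,V$ are distinct, this atom is unifiable with $Q'$. If they coincide, then $b=a+t$ and it is not unifiable with $Q'$. For the answer they coincide, because no instance of $Q'$ is in $R_h$.

So by (R) the longest prefix of $\tau$ that is a trace for $Q'$ is a proper one. By Th.\,\ref{th:pers} it lies in the pruned tree of $Q'$, hence its length is less than $n(e)$. One step later the current instance of $Q$ is not unifiable with $Q'$. Thus $b=a+t$ there, and $t\leq m(e)$.
\end{proof}

\paragraph{An infinite alphabet.}
Now let the alphabet contain infinitely many unary function symbols, as that of Prolog does. Let $R_{imp}$ consist of the ground atoms $\pr{imp}(a,b,c,d)$ for which $a=b$ implies $c=d$. Let $\QQ_{imp}$ consist of all the ground $\pr{imp}$-atoms, and all the instances of $\pr{imp}(X,Y,f(X),f(Y))$ for unary symbols $f$. This set is decidable and closed under substitution. Program IMP searches for a counterexample to the implication:
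\[
\begin{array}{l@{\qquad\qquad}l}
\pr{imp}(A,B,C,D)\pgets\pr{cex}(A,B,C,D),\,!,\,\pr{fail}. & \pr{cex}(A,A,C,C)\pgets{!},\,\pr{fail}.\\
\pr{imp}(A,B,C,D). & \pr{cex}(A,A,C,D).
\end{array}
\]

\begin{theorem}\label{th:inf}
Assume infinitely many unary function symbols. IMP solves $(\QQ_{imp},R_{imp})$, with pruned trees of bounded size. No program that solves this task is verifiable for it.
\end{theorem}

\begin{proof}
A ground call $\pr{cex}(a,b,c,d)$ succeeds iff $a=b$ and $c\neq d$. A call $\pr{cex}(u,v,f(u),f(v))$ fails, since whenever the second clause is applicable, so is the first. Then $\pr{imp}(u,v,f(u),f(v))$ is its own answer, and all its ground instances are in $R_{imp}$. So IMP solves the task.

Assume that a verifiable $P$ solves it. Choose a unary $f$ not occurring in $P$. Let $a=f(0)$, $b=f(f(f(0)))$, and
\[
Q=\pr{imp}(X,Y,f(X),f(Y)),\qquad A=\pr{imp}(a,b,f(a),f(b)),\qquad E=\pr{imp}(a,a,f(a),f(b)).
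\]
Take a certificate for $Q$ and $A$, and the trace $\tau$ given by Th.\,\ref{th:branch}. We show that $E$ succeeds. This is a contradiction, as $E\in\QQ_{imp}\setminus R_{imp}$.

Follow $\tau$ from $\hat Q=\pr{imp}(X_1,X_2,X_3,X_4)$. No query of this derivation contains $f$. Each current instance is free of $f$ and has $A$ as an instance. The arguments of $A$ are distinct and begin with $f$, so the current instance is a variant of $\hat Q$; we may take it to be $\hat Q$. By (R), $\tau$ is a trace for every $\pr{imp}$-atom, and the queries of its derivation are obtained by substituting its arguments for $X_1,\ldots,X_4$. In particular, the branch for $Q$ does not instantiate $X,Y$. By (b), its guard calls contain neither of them. So the guard calls for $\hat Q$ contain no $X_i$, and $E$ has the same guard calls as $Q$. Thus $\tau$ is a sequence of strides for $E$ as well. By Lemma \ref{lem:stride} it suffices to show that none of their clauses is blocked in the pruned tree of $E$.

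Consider the first blocked one, say $C$. Let $\hat B$, $B_Q$, $B_E$ be the atoms selected at this point in the derivations for $\hat Q$, $Q$, $E$. Some clause $H'\gets\vec A_0,!,\vec A_1$, with cut-free $\vec A_0$, precedes $C$ and reaches its cut when applied to $B_E$. By soundness, $H'\gets\vec A_0$ covers a ground instance $B'$ of $B_E$ w.r.t.\ $\M_P$.

We use the familiar device of replacing subterms foreign to a program (cf.\ \cite{Dra15}). Define a map $\pi$ on ground terms and atoms by
\[
\pi(f(b))=f(a),\qquad \pi(f(t))=f(t)\ \text{ for } t\neq b,\qquad \pi(g(t_1,\ldots,t_m))=g(\pi(t_1),\ldots,\pi(t_m))\ \text{ for } g\neq f .
\]
As $f$ does not occur in $P$, the map sends ground instances of a clause of $P$ to ground instances of the same clause. Hence $\pi(\M_P)\subseteq\M_P$, and $H'\gets\vec A_0$ has a ground instance $\pi(B')\gets\vec A$ with $\vec A\subseteq\M_P$. As $f$ does not occur in $\hat B$, the atom $\pi(B')$ is an instance of $\hat B\{X_1/a,X_2/a,X_3/f(a),X_4/f(a)\}$, and so of $B_Q$. By (a), $B_Q\in\pre$, hence $\pi(B')\in\pre$.

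The atoms of $\M_P$ have successful ground derivations. So by (L) some LD-derivation from $\pi(B')$ applies the preceding clause, and computes for $\vec A_0$ an answer of which $\vec A$ is an instance. By c-s-correctness, $\vec A\subseteq\post$. Thus $H'\gets\vec A_0$ covers a ground instance of $B_Q$ w.r.t.\ $\post\cap\HB$. By (a), $C$ c-covers an instance of $B_Q$, and this contradicts condition 2 of Def.\,\ref{def:cc}.
\end{proof}

\paragraph{Additional comments.}
Unlike Theorems \ref{th:exp} and \ref{th:re}, the last theorem does not extend to weak certificates. Indeed IMP has one. Take $S=R_{imp}$. Let $\pre$ consist of $\QQ_{imp}$, the $\pr{cex}$-atoms with the same arguments, and $\pr{fail}$. Let $\post$ consist of all $\pr{imp}$-atoms and the ground atoms $\pr{cex}(a,a,c,d)$ with $c\neq d$. So letting postconditions take pruning into account does make more tasks solvable in a verifiable way, although it does not remove the exponential cost.

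\section{Conclusion}

Over a finite alphabet and for decidable sets of queries, every solvable task has a solution whose completeness follows from c-coveredness. Such solutions may all be exponentially slower than an unverifiable one. With recursively enumerable sets of queries, or with infinitely many unary symbols, they need not exist. We have not settled the case of infinitely many constants and finitely many other symbols.

The persistence of certified branches comes from the closure of $\pre$ and $\post$ under substitution. This suggests that a method able to verify PAIRS should employ assertions without this property, such as those of \cite{DM88}.

\appendix
\section{Appendix}

Here we prove Th.\,\ref{th:branch}. The first lemma is about pruning alone.

\begin{lemma}\label{lem:stride}
Let $N$ be a cut-free node of a finite pruned tree $T$, and let clause $C$ be applicable to $N$ and not blocked at $N$. Then the child $N'$ obtained by $C$ is in $T$. The stride from $N$ with $C$ exists iff the guard call succeeds on some path of $T$ from $N'$. If it exists, it lies in $T$.
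\end{lemma}

\begin{proof}
Node $N$ is in $T$. So $N'$ can be pruned only by a cut executed below a left sibling of $N'$, and this cut either occurs in $N$ or is introduced by the clause applied to $N$. The assumptions exclude both cases.

A cut executed before $N'$ is visited prunes no descendant of $N'$, as it does not prune $N'$. Until the guard call succeeds for the first time, the search below $N'$ follows step by step the search for the guard call taken as an initial query. The same clauses are applicable, and the only cuts executed are those of the guard and those introduced at or below $N'$. They prune corresponding nodes in the two searches. Hence one search reaches a success of the guard call iff the other does, and the first successes have the same trace.
\end{proof}

From now on $(S,\pre,\post)$ is a weak certificate for $P$, and $T$ is the finite pruned tree of an atom from $\pre$.

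\begin{lemma}\label{lem:local}
Let a ground atom $A$ be c-covered by $C$, and be an instance of $B\in\pre$. Let $N$ be a node of $T$.
\begin{enumerate}
\item[(i)] If the atom selected in $N$ is an instance of $B$, then $C$ is not blocked at $N$.
\item[(ii)] Let $B$ be selected in $N$, and $C=H\gets\vec B_0,!,\vec B_1$. Let a path $D$ of $T$ start at $N$, apply $C$ with mgu $\theta$, and end with the step executing the displayed cut. Then some ground derivation with the trace of $D$ leads from $A$ to an instance of $\vec B_1$ contained in $S\cup\{!\}$. Moreover, $D$ binds each variable common to $B\theta$ and $\vec B_0\theta$ to a ground term.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Otherwise a path of $T$ from $N$ applies a preceding clause $H'\gets\vec A_0,!,\vec A_1$ and reaches its first cut. Let $\psi$ be the composition of the mgu's of this path. Then $\vec A_0\psi\subseteq\post$, and $H'\psi$ is an instance of $B$. Any ground instance of $(H'\gets\vec A_0)\psi$ violates condition 2, with $H''=B$.

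(ii) Atom $A$ is a common instance of $B$ and $H$, so it is an instance of $H\theta=B\theta\in\pre$. As $\theta$ is relevant, it involves no variable of $C$ outside $H$. So renaming the variables of $H\theta$ to fresh ones turns $C\theta$ into $C\rho$, for a substitution $\rho$ admitted by condition 3. We may thus use this condition with $\theta$ in place of $\rho$.

Let $\vec B_0\theta\varphi$ be the answer computed for $\vec B_0\theta$ in $D$. Take any ground instance $\vec B_0\theta\eta$ of this answer, with $\mathit{dom}(\eta)=\vars(\vec B_0\theta)$. Its atoms are in $\post\cup\{!\}$. By condition 3, $C\theta\eta$ has a ground instance
\[
A\gets\vec B_0\theta\eta,\,!,\,\vec B_1'\qquad\text{with } \vec B_1'\subseteq S\cup\{!\}.
\]
By (L), $\vec B_0\theta\eta$ has a successful ground derivation with the trace used for $\vec B_0\theta$ in $D$. Together with the displayed clause instance and the cut step, this gives the required ground derivation.

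Let $Z$ occur in both $H\theta$ and $\vec B_0\theta$. As $A$ is an instance of $H\theta\eta$, the term $Z\eta$ is the subterm of $A$ at a position of $Z$ in $H\theta$. This holds for every choice of $\eta$. So $Z\varphi$ has only one ground instance. There are at least two ground terms, hence $Z\varphi$ is ground.
\end{proof}

The next lemma adapts the soundness argument of \cite{Dra16} to a prefix of a query.

\begin{lemma}\label{lem:progress}
Let $N=\vec B,\vec A$ be a node of $T$, where $\vec B$ is cut-free and has a ground instance contained in $S$. Then $\vec B$ succeeds on some path of $T$ from $N$.
\end{lemma}

\begin{proof}
We use induction on the height of the subtree of $T$ rooted at $N$. Assume that $\vec B$ does not succeed on any such path; in particular it is not empty. Let $A,\vec W$ be its ground instance in $S$, and let $C$ c-cover $A$. The atom selected in $N$ is in $\pre$, so by Lemma \ref{lem:local}(i) $C$ is not blocked at $N$. No cut of $\vec A$ is executed below $N$, since $\vec B$ would have to succeed first. Hence the child $N'$ obtained by $C$ is in $T$.

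If no cut introduced by this application of $C$ is executed in $T$, let $N''=N'$. Otherwise take the rightmost of these cuts that is executed in $T$, and let $N''$ be a node that follows its execution. (It is in $T$, being an only child.) Then $N''=\vec D,\vec B',\vec A'$, where $\vec D$ is an instance of the remaining part of the body of $C$, and $\vec B'$ comes from the tail of $\vec B$. By condition 1 in the first case, and by Lemma \ref{lem:local}(ii) in the second, a ground derivation with the trace of the path from $N$ to $N''$ leads from $A$ to a query contained in $S\cup\{!\}$. Append to its queries $\vec W$ and a matching ground instance of $\vec A$. Then (L) shows that $\vec D,\vec B'$ has a ground instance contained in $S\cup\{!\}$.

Suppose that $\vec D$ contains a cut. By the induction hypothesis, the part of $\vec D$ before its first cut succeeds on a path from $N''$. So this cut is executed in $T$, contrary to the choice of $N''$. Thus $\vec D$ is cut-free. By the induction hypothesis $\vec D,\vec B'$ succeeds on a path from $N''$. So $\vec B$ succeeds, a contradiction.
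\end{proof}

\begin{proof}[Proof of Th.\,\ref{th:branch}]
Let $T$ be the pruned tree of $Q$. We extend a path from the root, one stride at a time, and maintain the following invariant. The path ends in a cut-free node $N$ of $T$, and a ground derivation with the same trace leads from $A$ to a query $\vec W\subseteq S$. By (L), $\vec W$ is an instance of $N$. Initially $N=Q$ and $\vec W=A$.

Assume that $N$ is not empty. Let $B$ be its selected atom, let $\vec W=A_1,\vec V$, and let $C$ c-cover $A_1$. Then $B\in\pre$ and $A_1$ is an instance of $B$, which gives (a). Clause $C$ is applicable to $N$, with an mgu $\theta$, and is not blocked by Lemma \ref{lem:local}(i). If $C$ has no cut, then the stride is a single step and lies in $T$ by Lemma \ref{lem:stride}. Condition 1 maintains the invariant, and (b) is vacuous.

Let $C$ contain a cut. The child of $N$ obtained by $C$ is in $T$. By condition 1 and (L), the part of this child before the first cut has a ground instance in $S$. By Lemma \ref{lem:progress}, this cut is executed on a path of $T$. By Lemma \ref{lem:local}(ii) and (L), the same reasoning applies to the next cut of $C$, if any, and so on. Hence the guard call succeeds in $T$. By Lemma \ref{lem:stride}, the stride from $N$ with $C$ exists and lies in $T$. Apply Lemma \ref{lem:local}(ii) to this stride and the last cut of $C$. It extends the ground derivation to a query $\vec B_1',\vec V\subseteq S$, so the invariant is maintained.

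For (b), a variable of the guard call either occurs in $B\theta$, or is a variable of $C$ that does not occur in its head. A variable of the second kind does not occur in the current instance of $Q$, because $C$ is standardized apart and $\theta$ is relevant. A variable of the first kind becomes ground by Lemma \ref{lem:local}(ii).

As $T$ is finite, the construction stops, and it can stop only at the empty query. The branch obtained is successful, and by (L) $A$ is an instance of its answer.
\end{proof}

\begin{thebibliography}{Dra16}

\bibitem[And03]{And03}
J.~H. Andrews.
\newblock The witness properties and the semantics of the Prolog cut.
\newblock {\em Theory and Practice of Logic Programming}, 3(1):1--59, 2003.

\bibitem[Apt97]{Apt97}
K.~R. Apt.
\newblock {\em From Logic Programming to Prolog}.
\newblock Prentice-Hall, 1997.

\bibitem[BC89]{BC89}
A.~Bossi and N.~Cocco.
\newblock Verifying correctness of logic programs.
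\newblock In {\em TAPSOFT, Vol.~2}, LNCS 352, pages 96--110. Springer, 1989.

\bibitem[Col91]{Col91}
L.~Colson.
\newblock About primitive recursive algorithms.
\newblock {\em Theoretical Computer Science}, 83(1):57--69, 1991.

\bibitem[DM88]{DM88}
W.~Drabent and J.~Ma{\l}uszy\'nski.
\newblock Inductive assertion method for logic programs.
\newblock {\em Theoretical Computer Science}, 59:133--155, 1988.

\bibitem[Doe94]{Doe94}
K.~Doets.
\newblock {\em From Logic to Logic Programming}.
\newblock MIT Press, 1994.

\bibitem[Dra14]{Dra14}
W.~Drabent.
\newblock Correctness and completeness of logic programs.
\newblock arXiv:1412.8739. Also in {\em ACM Transactions on Computational Logic}, 17(3), 2016.

\bibitem[Dra15]{Dra15}
W.~Drabent.
\newblock On definite program answers and least Herbrand models.
\newblock arXiv:1503.03324, 2015.

\bibitem[Dra16]{Dra16}
W.~Drabent.
\newblock Proving completeness of logic programs with the cut.
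\newblock arXiv:1602.08778, version of 16 February 2016.

\bibitem[HG98]{HG98}
P.~M. Hill and J.~Gallagher.
\newblock Meta-programming in logic programming.
\newblock In {\em Handbook of Logic in Artificial Intelligence and Logic Programming}, volume~5. Oxford University Press, 1998.

\bibitem[Pip97]{Pip97}
N.~Pippenger.
\newblock Pure versus impure Lisp.
\newblock {\em ACM Transactions on Programming Languages and Systems}, 19(2):223--238, 1997.

\bibitem[T\"ar77]{Tar77}
S.-\AA. T\"arnlund.
\newblock Horn clause computability.
\newblock {\em BIT}, 17:215--226, 1977.

\end{thebibliography}

\end{document}
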